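# Sharp Limits of Pre-Screening in Graphical Models via Noise Rectification

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage structure learning needs a first stage that keeps every true edge. Lyu, Kolar and Aragam use the graphical lasso tuned by approximate cross-validation (ACV), and their proof covers partial correlations above roughly $p/\sqrt n$. Much weaker edges are detectable, which suggests room for improvement. We determine how much: for well-conditioned models with $p$ below $\sqrt n$, the threshold is $\min\{p/\sqrt n,\,n^{-1/6}\}$, with sharp exponents. The main result is the lower bound. We construct Gaussian models in which the graphical lasso misses a true edge at every penalty above the noise level, although thresholding the inverse sample covariance recovers the graph. In these models, soft thresholding converts centered noise into a bias that does not depend on the penalty.

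## 1 Introduction

A screen-and-clean procedure proposes candidate edges and then tests them [2]. Testing can remove a false edge, but it cannot restore a missing one. The procedure therefore rests on *pre-screening*: the candidate graph must contain the true graph.

The graphical lasso [3] is a natural source of candidates, because its best-known defect is over-selection. Exact recovery holds under incoherence [4], can fail without it [5, 6], and conflicts with prediction-based tuning [1, 7]. These failures do not rule out screening. In a fixed model, any vanishing penalty eventually keeps all true edges. In growing models, the Frobenius bound of Rothman et al. [8] gives screening at a theoretically chosen penalty when all partial correlations dominate $\sqrt{s\log p/n}$, where $s$ counts the nonzero precision entries. Errors along the whole lasso path are known in regression with sparsity proportional to $n$ [9]. We know of no earlier lower bound that separates screening by the graphical lasso from detection in well-conditioned models.

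Lyu, Kolar and Aragam [1] tune the graphical lasso by ACV, prove pre-screening, and obtain consistency after a correction step. Their assumptions allow any polynomial dimension, but their proofs use an additional large-sample convention. For pre-screening, their sufficient condition is $p^2\log(np)=o(n^{1-2\gamma})$, where $n^{-\gamma}$ is the signal strength [1, Appendix B.1]. We show when this restriction can be relaxed. Our contributions are:

1. **A positive result: Dimension-free signal strength.** Partial correlations above $n^{-1/6}\log n$ suffice for ACV whenever $p\le\sqrt n/\log^3 n$.
2. **A negative result: Missed edges along the path.** With degree of order $d$, up to nearly $n^{1/3}$, signal strength nearly $d/\sqrt n$ can be insufficient at all penalties above the noise level simultaneously.
3. **A sharp threshold.** The exponent in the condition of [1] is optimal for every $\gamma>1/6$ and improvable for every $0<\gamma<1/6$.

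### 1.1 Problem set-up

We observe $n$ independent copies $x_i$ of a centered vector in $\mathbb R^p$ with covariance $\Sigma\succ0$ and uniformly sub-Gaussian standardized marginals. The law may depend on $n$. The graph $G$ is the off-diagonal support of $\Theta=\Sigma^{-1}$, and $\deg(G)$ is its maximum degree. Write
$$L=\log n,\qquad \rho=\min_{\{a,b\}\in G}\frac{|\Theta_{ab}|}{\sqrt{\Theta_{aa}\Theta_{bb}}}.$$
We use three assumptions from [1].

- **(A1)** $p\le C_1n^\tau$.
- **(A2)** The condition number satisfies $\kappa(\Sigma)\le C_2$.
- **(A3)** $\rho\ge C_3n^{-\gamma}$, where $0\le\gamma<1/2$.

Their fourth assumption, linear nodewise regressions with independent errors, holds for Gaussian laws and hence for all our examples.

Let $S_i=x_ix_i^\top$, $S=n^{-1}\sum_iS_i$ and $\ell(M)=-\log\det M+\operatorname{Tr}(SM)$. The graphical lasso is
$$\widehat\Theta=\widehat\Theta^\lambda=\arg\min_{M\succ0}\ \ell(M)+\lambda\|M\|_1,$$
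with support $\widehat{\mathcal S}$ and graph $\widehat G^\lambda$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. The estimate is the unique positive definite solution of the KKT conditions
$$\widehat\Theta^{-1}=S+\lambda Z,\qquad \|Z\|_\infty\le1,\qquad Z_{ab}=\operatorname{sign}\widehat\Theta_{ab}\ \text{ on }\widehat{\mathcal S}.\tag{1}$$

### 1.2 Tuning the penalty

Let $\Pi$ set the entries outside $\widehat{\mathcal S}$ to zero. The score of [1] is
$$\operatorname{ACV}(\lambda)=\frac1n\sum_i\Big[-\log\det(\widehat\Theta+U_i)+\operatorname{Tr}\big(S_i(\widehat\Theta+U_i)\big)\Big],\qquad U_i=\frac{\Pi\big(\widehat\Theta\,\Pi(S_i-S)\,\widehat\Theta\big)}{n-1}.$$
It is $+\infty$ if some $\widehat\Theta+U_i$ is not positive definite. The penalty $\lambda_{\rm ACV}>0$ minimizes it to within $n^{-2}$. The infimum is finite whenever $S\succ0$, which holds with probability tending to one throughout this paper. The oracle penalty $\lambda_*$ similarly minimizes $-\log\det\widehat\Theta+\operatorname{Tr}(\Sigma\widehat\Theta)$.

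Section 2 gives the upper bound and Section 3 gives the main construction. Section 4 combines them. Proofs are in the appendices.

## 2 Pre-screening under weaker conditions

The proof in [1] compares the cost of omitting one edge with the total excess risk. An entrywise comparison gives more.

**Theorem 2.1 (Pre-screening).** *Assume (A2), $p\le\sqrt n/L^3$, and*
$$\rho\ge\min\{L^3\deg(G)/\sqrt n,\ \ Ln^{-1/6}\}.$$
*Then $\Pr(G\subseteq\widehat G^{\lambda_{\rm ACV}})\to1$.*

Up to logarithms, the entrywise error is at most $\deg(G)/\sqrt n$. This parallels the bound of Cai, Liu and Luo for CLIME [10]. A bounded condition number forces $\deg(G)\lesssim\rho^{-2}$, and solving $\rho=\rho^{-2}/\sqrt n$ gives the exponent $1/6$. We next show that one model can nearly attain both inequalities.

## 3 Failure of pre-screening along the path

**Theorem 3.1 (Missed edges).** *There are absolute constants $A,c,\kappa_0>0$ with the following property. Let $d=d_n$ be even, with $L^3\le d\le n^{1/3}/L$. For large $n$ there is a Gaussian model on $15d+4$ nodes, with covariance eigenvalues in $[1/\kappa_0,\kappa_0]$ and*
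$$\rho\ge\frac{c\,d}{L^2\sqrt n},$$
*such that*
$$\Pr\Big(G\not\subseteq\widehat G^\lambda\ \text{ for every }\lambda\ge A\sqrt{L/n}\Big)\to1.$$

A large estimation error would not prove this theorem. A shrinkage bias of order $d\lambda$ moves a coefficient through zero and out the other side, so the edge disappears only on a short interval of penalties. We need a bias that stays fixed as $\lambda$ varies.

It comes from soft thresholding, $\operatorname{soft}_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$, which satisfies
$$\operatorname{soft}_\lambda(\lambda+w)=w_+\qquad\text{whenever }|w|\le2\lambda.$$
A null coefficient placed exactly on the boundary of its KKT constraint therefore *rectifies* its noise. The result has mean of order $n^{-1/2}$ and does not depend on $\lambda$.

We place order $d^2$ null coefficients on this boundary and let each act on one target edge with weight about $1/d$. Their total effect has mean about $d/\sqrt n$ and fluctuations below $n^{-1/2}$. We choose the true value of the target to cancel this mean, and a reflection symmetry removes the ordinary shrinkage bias.

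## 4 The sharp threshold for ACV

Theorem 3.1 leaves small penalties available. Some exception is unavoidable, since the estimated graph becomes complete as $\lambda\downarrow0$. After adding isolated nodes, however, small penalties give very dense graphs, and ACV avoids them.

**Theorem 4.1 (Tuning cannot repair the screen).** *Fix $\varepsilon>0$. Let $d$ be as in Theorem 3.1 and let $n^\varepsilon(15d+4)\le p\le n^{1/2-\varepsilon}$. There are Gaussian models on $p$ nodes with $\kappa(\Sigma)\le C/\varepsilon$, $\rho\ge cd/(L^2\sqrt n)$, and at most $p^2n^{-2\varepsilon}$ edges, such that with probability tending to one:*

1. *every graph $\widehat G^\lambda$, $\lambda>0$, that contains $G$ has at least $p^2n^{-\varepsilon/3}$ false edges;*
2. *neither $\widehat G^{\lambda_{\rm ACV}}$ nor $\widehat G^{\lambda_*}$ contains $G$.*

The first conclusion constrains every tuning rule, including exact cross-validation, BIC and EBIC. The second matches both terms in Theorem 2.1 up to logarithms.

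**Corollary 4.2 (Sharp threshold).** *Fix $0<\tau<1/2$ and $0\le\gamma<1/2$.*

1. *If $\gamma<1/6$ or $\tau+\gamma<1/2$, then $\Pr(G\subseteq\widehat G^{\lambda_{\rm ACV}})\to1$ for every sequence of models satisfying (A1)–(A3).*
2. *If $\gamma>1/6$ and $\tau+\gamma>1/2$, then this probability tends to zero for some Gaussian sequence satisfying (A1)–(A3), with $p\le n^{1/3}$.*

The correction in [1] only deletes edges. In the second case it therefore returns the wrong graph with probability tending to one, as does any other pruning method. Thus the large-sample convention behind Theorems 4.1 and 5.1 of [1] cannot be dropped.

These models are easy to learn by other means. Their spectra are bounded, and
$$S^{-1}-\Theta=-\Theta(S-\Sigma)\Theta+O_P(p/n)$$
in operator norm. Hence $\|S^{-1}-\Theta\|_\infty=O_P(\sqrt{L/n})$, and thresholding $S^{-1}$ at $L/\sqrt n$ recovers $G$ for every $\gamma<1/2$. Up to logarithms, the signal requirement is $n\gtrsim\rho^{-2}$ for this estimator, but $n\gtrsim\rho^{-6}$ in the worst case for the ACV screen.

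## 5 Conclusion and limitations

The over-selection of the graphical lasso does not make it a safe screen, because its false edges can jointly erase a strong true edge. This effect determines the pre-screening threshold of ACV below $p=\sqrt n$.

We do not settle the boundary lines in Corollary 4.2, or the range $\tau\ge1/2$ with $\gamma\le1/6$. As in [1], the diagonal is penalized and the variables are not standardized, and our examples use both features. They are asymptotic worst cases with large constants, and we make no claim about typical data.

## A Analysis of the selected penalty

In all proofs, $n$ is sufficiently large and the constants $c,C>0$ may change between lines.

In this appendix, $p\le\sqrt n/L^3$ and the spectrum of $\Sigma$ lies in a fixed compact subset of $(0,\infty)$. Constants may depend on this set and on the sub-Gaussian parameter. The normalization is free under (A2), since a common rescaling of the data rescales $\lambda$ and shifts ACV by a constant.

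### A.1 Bounds on the score

Put $W=S-\Sigma$, $\Delta=\widehat\Theta-\Theta$ and $E=\widehat\Theta^{-1}-\Sigma=W+\lambda Z$. Let $\mathcal S$ be the support of $\Theta$, including the diagonal, and let $s=|\mathcal S|$. Set $\lambda_0=C_0\sqrt{L/n}$ and $\lambda_1=L^2/\sqrt n$. For large $C_0$, Bernstein's inequality and sub-Gaussian tails give
$$\|W\|_\infty\le\lambda_0/2,\qquad \max_i\|S_i-S\|_\infty\le CL$$
with probability tending to one. We work on this event, on which $S\succ0$.

For $\lambda\le\lambda_1$ we have $\|E\|_F\le2p\lambda_1\le2/L$. Thus the spectrum of $\widehat\Theta$ is bounded above and below, $\|\Delta\|_F\asymp\|E\|_F$, and
$$\Delta=-\Theta E\Theta+\Theta E\widehat\Theta E\Theta,\qquad \ell(\widehat\Theta)-\ell(\Theta)=\langle W,\Delta\rangle+K(\lambda).\tag{2}$$
Here
$$K(\lambda)=\operatorname{Tr}(\Sigma\Delta)-\log\det(I+\Sigma\Delta)=\big(\tfrac12+O(\|\Delta\|)\big)\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F^2$$
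is the excess risk minimized by $\lambda_*$. For $\lambda_0\le\lambda\le\lambda_1$, we have $|E_{ab}|\ge\lambda/2$ on $\widehat{\mathcal S}$, so
$$|\widehat{\mathcal S}|\lambda^2\le C\|\Delta\|_F^2.\tag{3}$$

Define
$$V=\frac1n\sum_i\langle S_i-S,U_i\rangle=\frac1{n(n-1)}\sum_i\|\widehat\Theta^{1/2}\Pi(S_i-S)\widehat\Theta^{1/2}\|_F^2.$$
Since $\sum_iU_i=0$, the difference $\operatorname{ACV}(\lambda)-\ell(\widehat\Theta)-V$ is a Jensen gap for $-\log\det$, and is nonnegative. For $\lambda\le\lambda_1$ we have $\|U_i\|_F\le CpL/n\to0$, so the gap is at most $Cn^{-1}\sum_i\|U_i\|_F^2\le CV/n$. Hence
$$\operatorname{ACV}(\lambda)\ge\ell(\widehat\Theta)+V\quad(\lambda>0),\qquad \operatorname{ACV}(\lambda)\le\ell(\widehat\Theta)+2V\quad(\lambda\le\lambda_1).\tag{4}$$

At $\lambda_0$ we use the argument of [8]. Optimality gives
$$\ell(\widehat\Theta)-\ell(\Theta)\le\lambda_0(\|\Delta_{\mathcal S}\|_1-\|\Delta_{\mathcal S^c}\|_1).$$
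By (2), $K(\lambda_0)\le\frac32\lambda_0\sqrt s\|\Delta\|_F$, so $\|\Delta\|_F^2\le Cs\lambda_0^2$. Then (3) gives $|\widehat{\mathcal S}|\le Cs$, and hence $V\le CsL^2/n$. Therefore
$$\max\{K(\lambda_0),\ \operatorname{ACV}(\lambda_0)-\ell(\Theta)\}\le CsL^2/n.\tag{5}$$

### A.2 Proof of Theorem 2.1

We may assume that $G$ has an edge. The columns $\Theta_a$ have bounded Euclidean norm, so $\|\Theta_a\|_1^2\le C\deg(G)$ and $\deg(G)\le C\rho^{-2}$. For every $\lambda\le\lambda_1$, (2) gives
$$|\Delta_{ab}|\le C\|\Theta_a\|_1\|\Theta_b\|_1(\lambda_1+p\lambda_1^2)\le C\lambda_1\deg(G)\le C\rho/L.$$
The last step holds under either lower bound on $\rho$. Thus $G\subseteq\widehat G^\lambda$ for all $\lambda\le\lambda_1$.

At $\lambda_1$ we consequently have $\mathcal S\subseteq\widehat{\mathcal S}$, and $\Delta$ is supported on $\widehat{\mathcal S}$. By (3),
$$|\langle W,\Delta\rangle|\le C(\lambda_0/\lambda_1)\|\Delta\|_F^2=o(\|\Delta\|_F^2).$$
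Equations (2) and (3) now give $\ell(\widehat\Theta^{\lambda_1})-\ell(\Theta)\ge csL^4/n$. The loss $\ell(\widehat\Theta^\lambda)$ is nondecreasing in $\lambda$. Comparing (4) with (5) shows that $\lambda_{\rm ACV}<\lambda_1$. ∎

## B Proofs of the lower bounds

### B.1 Construction of the model

We use three scales:
$$\eta=\frac1{L\sqrt d},\qquad\omega=\sqrt{\frac dn},\qquad r=\frac d{L^2\sqrt n}.$$
They are the sizes of a typical edge, of a regression error vector, and of the target edge. The range of $d$ gives
$$\sqrt d\,\omega=L^2r\le\eta/\sqrt L,\qquad L/\sqrt n\le r\le n^{-1/6}.\tag{6}$$

**The core.** The core $\mathcal C$ consists of two hubs $1,2$, a set $D$, and a copy $D'$ of $D$. Partition $D$ into *cells*: $d$ singletons, which form a set $T$, and $d$ sets $P_1,\dots,P_d$ of size six. A *block* is either a hub or a cell together with its copy. For a cell $F$, let $v_F=1$ if $F$ is a singleton, and $v_F=(1,1,1,-1,-1,-1)^\top$ otherwise.

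Draw symmetric matrices $Q,Q'$ on $D\times D$ that vanish within cells. Their submatrices between distinct cells $F,H$ are independent, apart from symmetry. Each equals $\pm v_Fv_H^\top$ with a fair sign, with the following exception. For $t\in T$, the row $Q_{t,P_k}$ is a uniform sign vector with sum $4$ with probability $1/3$, and a uniform sign vector with sum $-2$ otherwise. All these entries are centered. Let $T_k$ be the set of $t$ for which the sum is $4$.

Let $y_1,y_2\in\{\pm1\}^D$ equal $1$ on $T$. On $P_k$, set $y_2=(1,1,1,1,1,-1)^\top$ and $y_1=(-1)^ky_2$. In the order $1,2,D,D'$, define
$$R=\begin{pmatrix}0&0&y_1^\top&y_1^\top\\0&0&y_2^\top&-y_2^\top\\y_1&y_2&Q&Q'\\y_1&-y_2&Q'&Q\end{pmatrix}.$$
Let $Z_0$ be block diagonal, equal to $1$ on each hub and to
$$\begin{pmatrix}2I-J&2I-J\\2I-J&2I-J\end{pmatrix}$$
on every other block, where $J$ is the all-ones matrix of the size of the cell. Put
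$$\Omega=100I+Z_0,\qquad\Gamma=\Omega^{-1}+\eta R,\qquad Z^*=Z_0-R.$$
Every entry of $Z^*$ is $\pm1$, except $Z^*_{12}=Z^*_{21}=0$. Both $\Gamma$ and $Z^*$ are invariant under exchanging $D$ with $D'$ while negating coordinate $2$. Hence, whenever the inverse exists,
$$[(\Gamma+\lambda Z^*)^{-1}]_{12}=0.\tag{7}$$

**The rectified noise.** Let $I_k=\{1,2\}\cup P_k\cup P_k'$. Let $\mathcal K_k$ be the cone of vectors in $\mathbb R^{\mathcal C}$ that are supported on $I_k\cup T_k$ and nonnegative on $T_k$. For $M\succ0$, set
$$\pi_k(M,w)=\arg\min_{h\in\mathcal K_k}\ \tfrac12h^\top Mh-w^\top h.$$
Adding the variational inequalities of two such problems gives
$$\|\pi_k(M,w)-\pi_k(M',w')\|\le\|M^{-1}\|\big(\|w-w'\|+\|M-M'\|\,\|\pi_k(M',w')\|\big).\tag{8}$$
For independent $\bar w_k\sim N(0,\Gamma/n)$, define $h_k=\pi_k(\Gamma,\bar w_k)$. These vectors do not involve $\lambda$. The next two lemmas are proved in Appendix C.

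**Lemma B.1.** *There is a deterministic choice of $R$ such that:*

*(a) $\|R\|\le C\sqrt d$ and $|T_k|\ge d/4$ for all $k$;*

*(b) $Z^*_{ab}[(\Omega^{-1}+xR)^{-1}]_{ab}\ge10\eta$ whenever $R_{ab}\ne0$ and $x\in[\eta/2,\eta]$;*

*(c) $\max_k\|\Gamma h_k-\bar w_k\|_\infty\le C\sqrt{L/n}$ with probability tending to one.*

Fix this $R$. By (a), $\|\Gamma-\Omega^{-1}\|\le C/L$.

**Lemma B.2.** *There is $\theta>0$ with $d\eta\theta\asymp r$ such that*
$$\sum_{k=1}^d\mathbb E\big[((-1)^k\eta+\theta+h_{k1})(\eta+h_{k2})\big]=0.$$

In particular, $\theta=o(\eta)$.

**The full model.** Define $b_k\in\mathbb R^{\mathcal C}$, supported on $I_k$, by
$$b_{k1}=(-1)^k\eta+\theta,\qquad b_{k2}=\eta,\qquad (b_k)_{P_k}=\frac{1-b_{k1}-b_{k2}}4\mathbf 1,\qquad (b_k)_{P_k'}=\eta\mathbf 1.$$
Let $X_{\mathcal C}\sim N(0,\Gamma)$. Add $d$ *response* nodes $Y_k=b_k^\top X_{\mathcal C}+\epsilon_k$ with independent standard normal errors. Finally, add an independent Gaussian pair with unit variances and correlation $r$. There are $15d+4$ nodes in total.

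With $B=(b_1,\dots,b_d)$, the precision matrix of the core and responses is
$$\begin{pmatrix}\Gamma^{-1}+BB^\top&-B\\-B^\top&I\end{pmatrix}.$$
This regression form also appears in [6]. The $b_k$ have disjoint supports off the hubs, and the hub rows of $B$ have norm $O(1/L)$. Thus $\|B\|\le C$, and the spectrum is bounded above and below by absolute constants.

For $x\in[\eta/2,\eta]$ and core indices with $\{a,b\}\ne\{1,2\}$,
$$Z^*_{ab}\big[(\Omega^{-1}+xR)^{-1}+BB^\top\big]_{ab}\ge\eta.\tag{9}$$
Across blocks, this follows from Lemma B.1(b) and $|(BB^\top)_{ab}|\le\eta$. Within blocks, the inverse is $\Omega+o(1)$ and $|(BB^\top)_{ab}|\le1/16+o(1)$.

By (7), $\Theta_{12}=d\eta\theta\asymp r$. All nonzero entries of $B$ have size at least $\eta/2$. Together with (9) at $x=\eta$, this proves $\rho\ge cr$.

For $|z|\le1$, put $Z_z=Z^*+z(e_1e_2^\top+e_2e_1^\top)$. Then
$$\begin{aligned}(Z_zb_k)_a&=-\operatorname{sign}b_{ka}+O(\eta)&&(a\in I_k),\\ (Z_zb_k)_a&=-1&&(a\in T_k),\\ |(Z_zb_k)_a|&\le\tfrac12+O(\eta)&&(\text{all other }a),\\ b_k^\top Z_zb_l&=O(\eta)&&(k\ne l).\end{aligned}\tag{10}$$
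The approximate statements follow by replacing $b_k$ with $\frac14\mathbf 1_{P_k}$, a change of $O(\eta)$ in fourteen coordinates. The second line is exact: the row $R_{a\cdot}$ sums to $4$ on $P_k$, sums to $0$ on $P_k'$, and equals $1$ at both hubs.

### B.2 Proof of Theorem 3.1

We construct a primal–dual witness, as in [4], using the regression description of the graphical lasso from [3]. The constants $C$ below do not depend on $A\ge1$.

**A single good event.** Let $\mathbf X_{\mathcal C}$ be the core data and $\boldsymbol\epsilon_k\in\mathbb R^n$ the sampled errors. Given $\mathbf X_{\mathcal C}$, the vectors $w_k=\mathbf X_{\mathcal C}^\top\boldsymbol\epsilon_k/n$ are independent $N(0,S_{\mathcal{CC}}/n)$. We may therefore take $\bar w_k=\Gamma^{1/2}S_{\mathcal{CC}}^{-1/2}w_k$.

Standard bounds for Gaussian vectors and sample covariances, together with Lemma B.1(c), give the following with probability tending to one, for all $k,l$:
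$$\|W_{\mathcal{CC}}\|+\|\bar w_k\|+\|h_k\|\le C\omega,\qquad\|w_k-\bar w_k\|\le C\omega^2,$$
$$\|W\|_\infty+\Big|\frac{\boldsymbol\epsilon_k^\top\boldsymbol\epsilon_l}n-1_{k=l}\Big|+|(\Gamma^{-1}W_{\mathcal{CC}}\Gamma^{-1})_{12}|+\|\Gamma h_k-\bar w_k\|_\infty\le C\sqrt{L/n}.$$

By (8) and the Gaussian Poincaré inequality, $\operatorname{Var}(h_{kj})\le C/n$. Also, $\mathbb E\|h_k\|^4\le C\omega^4$. By Lemma B.2 and independence, the sum in the next display is centered, with variance at most $Cd(\eta^2/n+\omega^4)\le C/(nL^2)$. Thus, with probability tending to one,
$$\Big|\sum_k(b_{k1}+h_{k1})(b_{k2}+h_{k2})\Big|\le n^{-1/2}.\tag{11}$$
None of these events involves $\lambda$. The remaining argument is deterministic on their intersection.

**Large penalties.** By (1), the fit splits over a partition of the nodes whenever all cross entries of $S$ have size at most $\lambda$ [12, 13]. For large $A$, this separates the independent pair from the other nodes. For $\lambda\ge2r$, it also separates the two members of the pair, so their edge is missed.

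It remains to consider the core and responses for $A\sqrt{L/n}\le\lambda\le2r$. We show that $\widehat\Theta_{12}=0$ throughout this range.

**The candidate solution.** For $z\in[-1,1]$, let $\widehat\Gamma=S_{\mathcal{CC}}+\lambda Z_z$. Then $\|\widehat\Gamma-\Gamma\|\le C\lambda\sqrt d=o(1)$. Let $\zeta_k$ equal $Z_zb_k+\operatorname{sign}b_k$ on $I_k$ and zero elsewhere, so that $\|\zeta_k\|\le C\eta$. Define
$$\widehat h_k=\pi_k(\widehat\Gamma,w_k-\lambda\zeta_k),\qquad \widehat b_k=b_k+\widehat h_k,\qquad g_k=\widehat\Gamma\widehat h_k-w_k.$$
By (8), (6) and $\omega\le\lambda\sqrt d$,
$$\|\widehat h_k-h_k\|+\|g_k-(\Gamma h_k-\bar w_k)\|\le C(\omega^2+\lambda\eta+\lambda\sqrt d\,\omega)\le C\lambda\eta.\tag{12}$$
Since $\lambda\eta\le\omega$, this gives $\|\widehat h_k\|\le C\omega=o(\eta)$. In particular, $\widehat b_k$ has the signs of $b_k$ on $I_k$. It also gives $\|g_k\|_\infty\le C\lambda/A$.

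Expanding the sample covariances of the responses yields
$$\widehat\Gamma\widehat b_k-S_{\mathcal C,Y_k}=\lambda Z_zb_k+g_k,\tag{13}$$
$$\widehat b_k^\top\widehat\Gamma\widehat b_l-S_{Y_kY_l}=\lambda b_k^\top Z_zb_l+b_k^\top g_l+b_l^\top g_k+\widehat h_k^\top\widehat\Gamma\widehat h_l-\boldsymbol\epsilon_k^\top\boldsymbol\epsilon_l/n.\tag{14}$$
Let $\Lambda$ be diagonal, with $\Lambda_{kk}=S_{Y_kY_k}+\lambda-\widehat b_k^\top\widehat\Gamma\widehat b_k$. Since $\|b_k\|_1\le2$ and $\omega^2=o(\lambda)$, (14) gives $\Lambda_{kk}=1+O(\lambda)$. With $\widehat B=(\widehat b_1,\dots,\widehat b_d)$, our positive definite candidate and its inverse are
$$\Psi_z=\begin{pmatrix}\widehat\Gamma^{-1}+\widehat B\Lambda^{-1}\widehat B^\top&-\widehat B\Lambda^{-1}\\-\Lambda^{-1}\widehat B^\top&\Lambda^{-1}\end{pmatrix},\qquad \Psi_z^{-1}=\begin{pmatrix}\widehat\Gamma&\widehat\Gamma\widehat B\\\widehat B^\top\widehat\Gamma&\widehat B^\top\widehat\Gamma\widehat B+\Lambda\end{pmatrix}.$$

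**KKT conditions away from the target.** Take $A$ to be a large absolute constant.

- *Two responses.* The diagonal conditions hold by the definition of $\Lambda$. Off the diagonal, $\Psi_z$ is zero, and (10) bounds (14) in absolute value by $C\lambda/A\le\lambda$.

- *A response and a core node.* On $I_k$, optimality of $\widehat h_k$ gives $g_k=-\lambda\zeta_k$. Thus (13) equals $-\lambda\operatorname{sign}\widehat b_k$, as required. At $t\in T_k$, (13) equals $-\lambda+g_{kt}$, where $0\le g_{kt}\le C\lambda/A$, and $g_{kt}=0$ if $\widehat b_{kt}>0$. Elsewhere $\widehat b_k$ vanishes, and (13) has size at most $(1/2+C/A)\lambda\le\lambda$.

- *Two core nodes.* Here $\Psi_z^{-1}-S=\lambda Z_z$, so only the signs need checking. By (6), $\lambda=o(\eta)$ and
$$\|\widehat\Gamma-\Omega^{-1}-(\eta-\lambda)R\|+\|\widehat B\Lambda^{-1}\widehat B^\top-BB^\top\|\le C(\lambda+\sqrt d\,\omega)=o(\eta).$$
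Equation (9), with $x=\eta-\lambda$, shows that $\Psi_z$ has the signs of $Z^*$ away from the target.

**The target.** Let $M=\Gamma+\lambda Z^*$. Then $(M^{-1})_{12}=0$ by (7), and $(M^{-1})_{jj}=101+o(1)$ for $j=1,2$. Expanding the inverse around $M$ gives
$$(\widehat\Gamma^{-1})_{12}=-\lambda z(M^{-1})_{11}(M^{-1})_{22}-(M^{-1}W_{\mathcal{CC}}M^{-1})_{12}+O(\omega^2+\lambda^2).$$
Replacing $M$ by $\Gamma$ in the middle term costs $O(\lambda\sqrt d\,\omega)=o(\lambda)$, so that term is $O(\lambda/A)$. Next, (11) and (12) give
$$\Big|\sum_k\widehat b_{k1}\widehat b_{k2}/\Lambda_{kk}\Big|\le n^{-1/2}+Cd\eta^2\lambda=o(\lambda).$$
Therefore, uniformly in $z$,
$$(\Psi_z)_{12}=-101^2\lambda z+O(\lambda/A).$$
This entry is continuous in $z$ by (8), and it has opposite signs at $z=\pm1$. At one of its zeros, $\Psi_z$ satisfies all of (1). It is therefore the graphical lasso estimate, and it omits the true edge $\{1,2\}$. ∎

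### B.3 Proofs of Theorem 4.1 and Corollary 4.2

Set $\lambda_-=\sqrt{\varepsilon L/(2n)}$. The following lemma is proved in Appendix C.

**Lemma B.3.** *Let the data be Gaussian with $\Sigma=\operatorname{diag}(\Sigma_1,I_{p-m})$, where the spectrum of $\Sigma_1$ is bounded above and below and $n^\varepsilon m\le p\le n^{1/2-\varepsilon}$. With probability tending to one, for all $\lambda\le\lambda_-$, the graph $\widehat G^\lambda$ has at least $p^2n^{-\varepsilon/3}$ false edges, and*
$$\min\{K(\lambda),\ \operatorname{ACV}(\lambda)-\ell(\Theta)\}\ge p^2n^{-1-\varepsilon/3}.$$

Take $m=15d+4$. Let $\Sigma_1$ be the covariance from Theorem 3.1 multiplied by $\alpha=c_0\varepsilon$, where $c_0$ is a small absolute constant. The claims about $\kappa(\Sigma)$, $\rho$ and the number of edges are immediate.

With probability tending to one, the cross entries of $S$ have size at most $C\sqrt{\alpha L/n}\le\lambda_-$. For $\lambda\ge\lambda_-$, the fit then splits into two parts. The first is a rescaling of the fit in Theorem 3.1 at penalty $\lambda/\alpha\ge A\sqrt{L/n}$. Hence every $\lambda\ge\lambda_-$ misses a true edge, and Lemma B.3 gives the first conclusion.

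Since $s\le m^2+p\le2p^2n^{-\varepsilon}$, comparing Lemma B.3 with (5) shows that $\lambda_{\rm ACV}$ and $\lambda_*$ both exceed $\lambda_-$. This proves Theorem 4.1.

Part 1 of the corollary follows from Theorem 2.1 and $\deg(G)\le p$. For part 2, choose $\tau'$ with $1/2-\gamma<\tau'<\min\{\tau,1/3\}$. Apply Theorem 4.1 with $p=\lfloor n^{\tau'}\rfloor$, an even $d\asymp L^3n^{1/2-\gamma}$, and a sufficiently small $\varepsilon$. ∎

## C Technical lemmas

### C.1 Proof of Lemma B.1

We show that a random $R$ has each property with probability tending to one. In conditional arguments, we use the norm bound in (a) only for the submatrix being conditioned on.

**(a)** For a unit vector $u$, the form $u^\top Qu$ is a sum of independent centered terms bounded by $12\|u_F\|\|u_H\|$. Hoeffding's inequality and a $1/4$-net of size $9^{7d}$ give $\|Q\|\le C\sqrt d$. The same holds for $Q'$, and the hub rows have norm $\sqrt{14d}$. Each $|T_k|$ is binomial with parameters $d$ and $1/3$, so a union bound gives the second claim.

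**(b)** Fix $x$ and a non-hub block $\mathcal B$. Let $M=\Omega^{-1}+xR$ and $N=(M_{\mathcal B^c\mathcal B^c})^{-1}$. Block inversion gives
$$(M^{-1})_{\mathcal B\mathcal B^c}=-x(M^{-1})_{\mathcal B\mathcal B}R_{\mathcal B\mathcal B^c}N.$$
By (a), $M^{-1}-\Omega$ and $N-\Omega_{\mathcal B^c\mathcal B^c}$ have norm $O(1/L)$.

The matrix $N$ is independent of $R_{\mathcal B\mathcal B^c}$. Apart from two hub entries, each row of the latter consists of independent centered pieces of length at most $12$. By Hoeffding's inequality, each entry of $R_{\mathcal B\mathcal B^c}(N-\Omega_{\mathcal B^c\mathcal B^c})$ is $O(L^{-1/2})$, except with probability $n^{-5}$. Thus
$$(M^{-1})_{ab}=-x(\Omega R\Omega)_{ab}+o(\eta)\qquad(a\in\mathcal B,\ b\notin\mathcal B).$$
Take a union bound over entries and over $n$ equally spaced values of $x$. Between consecutive values, $M^{-1}$ changes by $O(\eta\sqrt d/n)=o(\eta)$. Finally,
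$$\|\Omega R\Omega-10^4R\|_\infty\le2\cdot100\cdot12+12^2<3000,$$
and $Z^*_{ab}=-R_{ab}$ across blocks. This proves (b).

**(c)** Draw $R$ and then the $\bar w_k$. With probability tending to one, $\|\bar w_k\|\le C\omega$ and $\|\bar w_k\|_\infty\le C\sqrt{L/n}$ for all $k$. The gradient $\Gamma h_k-\bar w_k$ vanishes on $I_k$. Fix a block $\mathcal B$ outside $I_k$, and let $h^{\mathcal B}$ solve the problem defining $h_k$ under the extra constraint $h_{\mathcal B}=0$.

The conditional law of $h^{\mathcal B}$ given $R$ depends only on $T_k$ and the principal submatrix of $R$ on $(I_k\cup T_k)\setminus\mathcal B$. Given these, for each $a\in\mathcal B$, the entries $R_{at}$ with $t\in T_k\setminus\mathcal B$ are independent centered signs, independent of $h^{\mathcal B}$. Only fourteen other coordinates of $h^{\mathcal B}$ can be nonzero. Hoeffding's inequality therefore gives
$$|(Rh^{\mathcal B})_a|\le C\sqrt L\,\|h^{\mathcal B}\|,$$
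except with probability $n^{-2}$. Since $\|h^{\mathcal B}\|\le C\|\bar w_k\|$ and $(\Omega^{-1}h^{\mathcal B})_{\mathcal B}=0$, we obtain
$$\|(\Gamma h^{\mathcal B}-\bar w_k)_{\mathcal B}\|\le C\eta\sqrt L\,\omega+C\sqrt{L/n}\le C\sqrt{L/n}.$$

If $\mathcal B\cap T_k$ is empty, then $h_k=h^{\mathcal B}$. Otherwise this intersection is a single node $t$. In that case $h^{\mathcal B}=\pi_k(\Gamma,w')$, where $w'$ is $\bar w_k$ with coordinate $t$ replaced by $(\Gamma h^{\mathcal B})_t$. By (8), $\|h_k-h^{\mathcal B}\|\le C\sqrt{L/n}$.

In both cases the required gradient bound holds on $\mathcal B$. A union bound over $k$ and $a$ makes the joint failure probability $o(1)$. By Markov's inequality, the conditional failure probability is $o(1)$ outside a set of $R$ of probability $o(1)$. ∎

### C.2 Proof of Lemma B.2

The problem defining $\pi_k(\Omega^{-1},\bar w_k)$ separates over blocks. Its solution at $t\in T_k$ is $(\bar w_{kt})_+/(\Omega^{-1})_{tt}$, whose mean is of order $n^{-1/2}$. By (8), this solution is within $C\|\bar w_k\|/L$ of $h_k$. Summing over $T_k$ incurs an expected error of $O(\sqrt d\,\omega/L)=o(d/\sqrt n)$. Hence
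$$\mu_k:=\mathbb E\sum_{t\in T_k}h_{kt}\asymp d/\sqrt n.$$
At a hub $j$, stationarity reads $h_{kj}=101\big(\bar w_{kj}-\eta(Rh_k)_j\big)$. Since $R_{jt}=1$ on $T$,
$$\mathbb Eh_{kj}=-101\eta\mu_k+O(\eta\omega)\qquad(j=1,2).$$
As $d$ is even, the sum in the lemma is the following affine function of $\theta$:
$$(1+o(1))\,d\eta\theta-202\eta^2\sum_{k\text{ even}}\mu_k+O(d\eta^2\omega+d\omega^2).$$
The middle term has magnitude of order $\eta^2d^2/\sqrt n=r$. The last term is $O(r/\sqrt d+L^4r^2)=o(r)$. The root therefore satisfies $d\eta\theta\asymp r$. ∎

### C.3 Proof of Lemma B.3

On the isolated nodes, ACV reduces to Stein's unbiased risk estimate for soft thresholding [11]. To quantify this, put $\nu=p/\sqrt n\le n^{-\varepsilon}$, $\delta=n^{-\varepsilon/2}L^2$ and $t=\lambda\sqrt n$. The hypotheses force $\varepsilon\le1/4$. Let $\mathcal O$ be the set of ordered pairs of distinct nodes in the identity block. Its complement has at most $3p^2n^{-\varepsilon}$ elements.

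For $\lambda\le\lambda_-$, both $W$ and $E$ have entries of size $O(\sqrt{L/n})$. The remainder $N=\Theta E\widehat\Theta E\Theta$ in (2) thus satisfies $\|N\|_F\le C\nu^2L$. On $\mathcal O$, equations (1) and (2) give exactly
$$\Delta_{ab}=-\operatorname{soft}_\lambda(W_{ab}-N_{ab}).\tag{15}$$
Since soft thresholding is $1$-Lipschitz and $\Theta$ is block diagonal,
$$\|\Delta+\operatorname{soft}_\lambda(W_{\mathcal O})\|_F\le C\nu n^{-\varepsilon/2}\sqrt L.\tag{16}$$

With probability tending to one, the empirical distribution of $\{\sqrt nW_{ab}\}_{\mathcal O}$ is within $C\sqrt{L/p}$ of the standard normal law in Kolmogorov distance. Indeed, Berry–Esseen controls its expectation, and changing one data column changes it by $O(1/p)$. The bounded differences inequality at $n$ normal quantiles, followed by monotonicity, gives the claim.

Let $\xi\sim N(0,1)$. The functions $\operatorname{soft}_t(x)^2$ and $x\operatorname{soft}_t(x)$ have total variation $O(L)$ on $|x|\le C\sqrt L$, and their Gaussian tails outside this range are negligible. Together with (16), this gives, uniformly in $\lambda\le\lambda_-$,
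$$K(\lambda)=\nu^2\big[\tfrac12\mathbb E\operatorname{soft}_t(\xi)^2+O(\delta)\big],\qquad \langle W,\Delta\rangle=-\nu^2\big[\Pr(|\xi|>t)+O(\delta)\big].$$
The second formula uses Stein's identity $\mathbb E[\xi\operatorname{soft}_t(\xi)]=\Pr(|\xi|>t)$.

At most $n^{1+\varepsilon}\|N\|_F^2\le Cp^2\delta$ entries satisfy $\sqrt n|N_{ab}|>n^{-\varepsilon/2}$. Hence (15) gives
$$|\widehat{\mathcal S}\cap\mathcal O|\ge p^2\big[\Pr(|\xi|>t)-C\delta\big].\tag{17}$$
The one-sided Bernstein inequality for the nonnegative variables $(S_i)_{ab}^2$, together with $S_{ab}^2\le CL/n$, shows that
$$\frac1{n-1}\sum_i(S_i-S)_{ab}^2\ge1-n^{-1/3}$$
throughout $\mathcal O$, with probability tending to one. Since $\widehat\Theta\succeq(1-C\nu\sqrt L)\Theta$, (17) yields $V\ge\nu^2[\Pr(|\xi|>t)-C\delta]$. By (2) and (4),
$$\operatorname{ACV}(\lambda)-\ell(\Theta)\ge\nu^2\big[\tfrac12\mathbb E\operatorname{soft}_t(\xi)^2-C\delta\big].$$

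Finally, $t\le\sqrt{\varepsilon L/2}$. Both $\Pr(|\xi|>t)$ and $\mathbb E\operatorname{soft}_t(\xi)^2$ are therefore at least
$$\Pr(|\xi|>t+1)\ge n^{-\varepsilon/4-o(1)}.$$
This dominates both $\delta$ and $n^{-\varepsilon/3}$, and all three bounds follow. ∎
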